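# A Phase Rule for Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the empirical distribution of $n$ independent trials with $m+1$ outcomes, when constrained to lie in a convex set of dimension $d$, is within root mean square $\ell^1$ distance $\sqrt{8d/n}$ of a list of at most $2^d$ distributions. This holds for every prior, every $n$ and every convex set of positive probability. When the set may vary with $n$ and $1\le d<m$, the number $2^d$ is exact: for a suitable fixed prior and suitable linear constraints, $2^d$ distinct limits coexist. If the constraint fixes the sample mean of an integer-valued statistic of size $o(n^{j+1})$, at most $2^j$ non-degenerate limits coexist. For $1\le j<m$, size $O(n^j)$ is enough to produce that many.

---

Relative entropy minimization selects one distribution from the many that satisfy a set of constraints. Its usual justification in terms of frequencies is a conditional law of large numbers: if the observed frequencies satisfy the constraints, they are very likely to be close to the selected distribution. Brown and Smith [1986] state this law for a convex information set that is held fixed while the number of trials grows.

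Information about a sample, however, may have a precision that depends on the size of the sample. We ask in this paper what remains of the law when it must hold for all convex information sets at once. Convexity suggests that the frequencies should still concentrate at a single point. In fact they can divide among several limits, which we call phases. We prove a weak law that needs no hypothesis beyond convexity and allows $2^d$ phases for a set of dimension $d\ge1$. We then show that this number can be attained if and only if $d$ is less than the dimension of the simplex.

## 1. Convex Information and Attainable Frequencies

Consider an experiment with outcomes $a_0,\dots,a_m$, where $m\ge1$. Let $\bar S$ be the simplex of all distributions on these outcomes, and let $S$ consist of the non-degenerate ones, whose coordinates are all positive. Perform $n$ independent trials with prior $p\in S$. Let $N=(N_0,\dots,N_m)$ be the counts and $V^n=N/n$ the empirical distribution. A *count vector* is a possible value of $N$. A set $\Lambda\subseteq\bar S$ is *attainable* if $n\Lambda$ contains a count vector.

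Write $I(q,p)=\sum_i q_i\ln(q_i/p_i)$, and let $\|\cdot\|$ be the $\ell^1$ norm. We use two standard facts (Cover and Thomas [2006], Chapter 11). For every count vector $x$,

$$(n+1)^{-m-1}e^{-nI(x/n,p)}\le P(N=x)\le e^{-nI(x/n,p)}. \tag{1}$$

For every convex combination $q=\sum_a\lambda_aq^a$, Pinsker's inequality gives

$$\sum_a\lambda_aI(q^a,p)-I(q,p)=\sum_a\lambda_aI(q^a,q)\ge\tfrac12\sum_a\lambda_a\|q^a-q\|^2. \tag{2}$$

The argument of Brown and Smith requires a possible value of $V^n$ in $\Lambda$ that is close to $\nu^*=\operatorname{argmin}_{q\in\Lambda}I(q,p)$. Such a value exists for large $n$ if $\Lambda$ is fixed and has an interior. It need not exist otherwise.

For example, let $m=2$, let $p$ be uniform and let $n=6k+1$. Let $n\Lambda$ be the segment joining $(k,2k,3k+1)$ to $(2k,3k+1,k)$. Since $k$ and $k+1$ are coprime, the endpoints are the only count vectors on the segment. They are equally likely and far apart. Because there are finitely many count vectors, the segment can be thickened to a set with an interior without changing the event.

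We therefore allow both the prior $p^n$ and the attainable convex set $\Lambda_n$ to depend on $n$. Consider any subsequence along which the law of $V^n$ given $V^n\in\Lambda_n$ converges. The *phases* are the points in the support of the limit law.

Earlier conditional limit theorems for convex sets have hypotheses that leave only one phase. Vasicek [1980], Van Campenhout and Cover [1981], Csiszár [1984] and Grünwald [2008] fix the set or the statistics that define it. Cattiaux and Gozlan [2007] enlarge thin sets, and Oikonomou and Grünwald [2016] obtain explicit bounds by placing tolerances on the constraints. Balsubramani [2026] bounds the dependence among the conditioned trials for a convex set at each $n$. His bound involves the gap in relative entropy between $\nu^*$ and the best attainable point, and this gap does not tend to zero in our example. Several limits are known to occur for non-convex sets, where the minimizer itself need not be unique (Grendár [2004]). We know of no earlier concentration bound for $V^n$ that is uniform over convex sets.

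## 2. A Uniform Weak Law

The midpoint of two integer vectors that agree modulo 2 is an integer vector. This observation underlies the theorem of Doignon [1973], Bell [1977] and Scarf [1977] in integer programming. Aggarwal, Dadush and Stephens-Davidowitz [2015] used it to group the lattice points nearly closest to a target into clusters. Averaging congruent pairs is also a known device for discrete Gaussian distributions (Aggarwal and Stephens-Davidowitz [2017]).

Together with (1) and (2), the observation already gives $2^d$ clusters of radius $O(\sqrt{m\ln n/n})$. By summing over pairs we will remove both the logarithm and the dependence on $m$.

Let $\Delta(u,v)=\sum_i(u_i-v_i)^2/(u_i+v_i)$ be the triangular discrimination, with $0/0=0$. By the Cauchy–Schwarz inequality, $\|u-v\|^2\le2\Delta(u,v)$. We write $x\equiv y$ when $x$ and $y$ agree modulo 2 in every coordinate.

**Lemma 1:** If $x\equiv y$ are count vectors and $z=(x+y)/2$, then

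$$P(N=z)\ge 2^{\,n\Delta(x/n,\,y/n)/4}\sqrt{P(N=x)P(N=y)}.$$

*Proof:* Put $h_i=|x_i-y_i|/2\le z_i$. The prior cancels in the ratio

$$\frac{P(N=z)^2}{P(N=x)P(N=y)}=\prod_i\frac{x_i!\,y_i!}{z_i!^2}=\prod_i\prod_{l=1}^{h_i}\frac{z_i+l}{z_i+1-l}.$$

Each factor on the right is at least $2^{(2l-1)/z_i}$. For $z_i=1$ this is an equality. For $z_i\ge2$, put $s=(2l-1)/(2z_i+1)$. The logarithm of the factor is then

$$\ln\frac{1+s}{1-s}\ge2s\ge\frac45\cdot\frac{2l-1}{z_i},$$

and $4/5>\ln2$. Finally, $\sum_i\sum_l(2l-1)/z_i=\sum_ih_i^2/z_i=n\Delta(x/n,y/n)/2$. ■

It follows that the parities of the counts nearly determine the empirical distribution.

**Theorem 1 (Uniform Weak Law):** Let $p\in S$ and $n\ge1$, and let $\Lambda\subseteq\bar S$ be an attainable convex set of dimension $d$. There is a function $\hat\nu$ of $N \bmod 2$, taking at most $2^d$ values, all in $\Lambda$, such that

$$E\left(2^{\,n\Delta(V^n,\hat\nu)/8}\,\middle|\,V^n\in\Lambda\right)\le2^{d/2}.$$

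In particular, for all $\varepsilon>0$,

$$E\left(\|V^n-\hat\nu\|^2\mid V^n\in\Lambda\right)\le\frac{8d}{n},\qquad P\left(\|V^n-\hat\nu\|\ge\varepsilon\mid V^n\in\Lambda\right)\le2^{\,d/2-n\varepsilon^2/16}.$$

*Proof:* Let $\mu(x)=P(N=x\mid V^n\in\Lambda)$ for $x\in\mathbb Z^{m+1}$, and let $K(x,y)=2^{n\Delta(x/n,y/n)/4}$. The differences of points in the support of $\mu$ generate a lattice of rank at most $d$. Its image modulo 2 has at most $2^d$ elements, so the support divides into at most $2^d$ parity classes $C$.

If $x\equiv y$ are in the support, then by convexity so is their midpoint. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_C\sum_{x,y\in C}\mu(x)\mu(y)K(x,y)\le\sum_z\mu(z)\sum_x\sqrt{\mu(x)\mu(2z-x)}\le\sum_z\mu(z)=1.$$

Choose $y_C\in C$ to minimize $\sum_{x\in C}\mu(x)K(x,y)$ over $y\in C$, and call the minimum $A_C$. Then $\sum_C\mu(C)A_C\le1$. Set $\hat\nu=y_C/n$ when $N\in C$. Two further applications of the Cauchy–Schwarz inequality give

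$$\sum_C\sum_{x\in C}\mu(x)\sqrt{K(x,y_C)}\le\sum_C\sqrt{\mu(C)A_C}\le2^{d/2}.$$

This is the first assertion. Jensen's inequality now gives $E(\Delta(V^n,\hat\nu)\mid V^n\in\Lambda)\le4d/n$, and hence the mean square bound. Markov's inequality gives the tail bound. ■

**Corollary:** (a) If $\dim\Lambda_n\le d$ for all $n$, there are at most $2^d$ phases, whatever the priors.

(b) In the setting of Theorem 1, the conditional law of any $k\le n$ trials is within total variation distance $(m+1)k/n+2\sqrt{dk/n}$ of a mixture of at most $2^d$ laws of independent, identically distributed trials.

*Proof:* For (a), pass to a further subsequence along which the lists of values of $\hat\nu$ converge. The limit law is carried by the limiting list.

For (b), note that given $N$ the trials are drawn without replacement from an urn with composition $N$. Drawing with replacement changes the law of $k$ draws by at most $(m+1)k/n$ in total variation (Diaconis and Freedman [1980], Theorem 4). If $B=\sum_i\sqrt{u_iv_i}$, the total variation distance between $u^{\otimes k}$ and $v^{\otimes k}$ is at most

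$$\sqrt{1-B^{2k}}\le\sqrt{2k(1-B)}\le\sqrt{k\Delta(u,v)}.$$

Take $u=V^n$ and $v=\hat\nu$, and average. ■

## 3. Coexistence of $2^d$ Phases

To produce $2^d$ phases we will place all the vertices of a $d$-dimensional parallelepiped at the same relative entropy from a prior, using only $d+1$ outcomes. For Euclidean distance any rectangular box would serve. For relative entropy there are $2^d-1$ equations in $O(d^2)$ unknowns.

When $d+1$ is a power of two, the equations are solved by the familiar symmetry of a Haar series whose coefficients have constant modulus on each level. For other $d$ we join several such series and match their derivatives.

Let $\varphi(s)=s\ln s$, and let $\xi_1,\xi_2,\dots$ be independent fair signs. For a finite real vector $c$ with $\|c\|<1/2$, and for $s>1/2$, put

$$\psi_c(s)=E\,\varphi\Big(s+\sum_ic_i\xi_i\Big),\qquad \Phi_h(c)=\big(\psi_c''(1),\dots,\psi_c^{(h+1)}(1)\big)\in\mathbb R^h.$$

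Appending a zero to $c$ does not change $\psi_c$. Let $D_h=\{c\in(0,\infty)^h:\|c\|<1/2\}$. Call $c\in D_h$ *regular* if the Jacobian of $\Phi_h:D_h\to\mathbb R^h$ is nonsingular at $c$. The set $D_0$ consists of the empty vector, which we regard as regular.

**Lemma 2:** For every $H\ge0$ there are regular vectors $c^h\in D_h$, for $h=0,\dots,H$, such that $\Phi_h(c^h)=\Phi_h(c^H)$ for each $h$.

*Proof:* We first show that the regular vectors are dense in $D_h$. For $k\ge1$ we have $\varphi^{(k+1)}(s)=(-1)^{k-1}\int_0^\infty t^{k-1}e^{-st}\,dt$. Hence

$$\psi_c^{(k+1)}(1)=(-1)^{k-1}\int_0^\infty t^{k-1}e^{-t}\prod_{j}\cosh(c_jt)\,dt.$$

Up to the signs of its rows, the Jacobian therefore has entries

$$J_{ki}=\int_0^\infty t^ke^{-t}\tanh(c_it)\prod_j\cosh(c_jt)\,dt,\qquad1\le k,i\le h.$$

All the odd Taylor coefficients of $\tanh$ are nonzero, and the matrix $(i^{2l-1})_{1\le i,l\le h}$ is invertible. So there are constants $\alpha_{li}$ with

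$$\sum_{i=1}^h\alpha_{li}\tanh(ix)=x^{2l-1}+O(x^{2h+1}),\qquad l=1,\dots,h.$$

Here $i$ is the integer index. The error bound holds for all $x\ge0$, because $\tanh$ is bounded.

Take $c=\delta(1,2,\dots,h)$ and let $\delta\downarrow0$. Since $\prod_j\cosh(c_jt)\le e^{t/2}$, dominated convergence gives

$$\delta^{1-2l}\sum_i\alpha_{li}J_{ki}\longrightarrow(k+2l-1)!.$$

Now $(k+2l-1)!/(2l)!$ is a monic polynomial of degree $k-1$ in $2l$. The determinant of the limiting matrix is thus a nonzero multiple of a Vandermonde determinant, and $\det J\ne0$ for small $\delta$. Since $\det J$ is real analytic on the connected set $D_h$, the regular vectors form an open dense set.

We now use induction on $H$, the case $H=0$ being trivial. Given $c^0,\dots,c^H$, choose a regular $\gamma\in D_{H+1}$ very close to $(c^H,0)$. For each $h\le H$, the point $\Phi_h(\gamma)$ is close to $\Phi_h(c^h)$. By the inverse function theorem it equals $\Phi_h(\tilde c^h)$ for a regular $\tilde c^h$ near $c^h$. The vectors $\tilde c^0,\dots,\tilde c^H,\gamma$ have the required property. ■

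**Lemma 3:** For every $d\ge1$, the open simplex on $d+1$ outcomes contains a prior $p$ and a $d$-dimensional parallelepiped, with edges parallel to integer vectors, such that $I(\cdot,p)$ has the same value at all $2^d$ vertices. If $d+1$ is a power of two, $p$ may be taken uniform.

*Proof:* Write $d+1=2^{h_0}+\dots+2^{h_R}$ with $0\le h_0<\dots<h_R=H$. Note that $h_r\ge r$. Take $c^0,\dots,c^H$ from Lemma 2, and put $\gamma=c^H$. For small $\varepsilon$ and $r=0,\dots,R$, let

$$A_r=\{1+\varepsilon(2l-r):l=0,\dots,r\},\qquad\Psi_r=\psi_{(\gamma,\varepsilon,\dots,\varepsilon)},$$

where $\varepsilon$ is repeated $R-r$ times. Thus

$$\Psi_{r+1}(s+\varepsilon)+\Psi_{r+1}(s-\varepsilon)=2\Psi_r(s). \tag{3}$$

We claim that for small $\varepsilon>0$ and each $r<R$ there is a vector $b^r\in D_{h_r}$ such that

$$\psi_{b^r}-\Psi_{r+1}\ \text{ agrees with an affine function on }A_{r+1}. \tag{4}$$

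Put $h=h_r$ and $s_l=1+\varepsilon(2l-r-1)$ for $l=0,\dots,h+1$. These points include $A_{r+1}$, since $h\ge r$. If $h=0$ there are only two points, and (4) is automatic. Otherwise consider the $h$ equations in divided differences

$$(\psi_b-\Psi_{r+1})[s_0,\dots,s_k]=0,\qquad k=2,\dots,h+1.$$

A divided difference of order $k$ is $1/k!$ times the average of the $k$th derivative over uniformly distributed convex combinations of its nodes. Hence the left sides extend smoothly to $(b,\varepsilon)$ near $(c^h,0)$, and at $\varepsilon=0$ they equal $(\psi_b-\psi_\gamma)^{(k)}(1)/k!$. By Lemma 2 they vanish at $(c^h,0)$, and their Jacobian in $b$ is nonsingular there. The implicit function theorem gives a solution $b^r\in D_h$ for small $\varepsilon$. Newton's interpolation formula then gives (4). Fix such an $\varepsilon$ with $R\varepsilon<1/2$, and put $b^R=\gamma$.

Next we build a tree. Let $T_r$ be the binary tree with $2^{h_r}$ leaves, all at depth $h_r$. Let $U_R=T_R$. For $r<R$, let $U_r$ consist of a root with left subtree $T_r$ and right subtree $U_{r+1}$. Then $U_0$ has $d$ internal nodes and $d+1$ leaves, and we take the leaves as the outcomes.

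Give each internal node $v$ a step $\beta_v>0$ as follows. The root of $U_r$, for $r<R$, has step $\varepsilon$. A node at depth $l-1$ within $T_r$ has step $b^r_l$.

Let $t=(t_v)\in[-1,1]^d$. Assign the value 1 to the root of $U_0$. A node $v$ with value $s$ passes the value $s+\beta_vt_v$ to its left child and $s-\beta_vt_v$ to its right child. All these values are positive. If leaf $i$ has depth $e_i$ in $U_0$ and value $y_i(t)$, put

$$p^0_i=2^{-e_i},\qquad q_i(t)=p^0_i\,y_i(t).$$

The value of a node is the average of the values of its children. It follows that $\sum_iq_i(t)=1$ and that $q(t)$ determines $t$. Thus $q$ is an injective affine map, and its image is a $d$-dimensional parallelepiped in the open simplex. The vector $\partial q/\partial t_v$ is $\beta_v$ times a rational vector, as required.

Now let $t\in\{-1,1\}^d$. Let $\sigma_r$ and $\tau_r$ be the values at the roots of $U_r$ and $T_r$. Both are affine functions of $t$. For $r<R$ we have $\{\tau_r,\sigma_{r+1}\}=\{\sigma_r+\varepsilon,\sigma_r-\varepsilon\}\subseteq A_{r+1}$. Whatever the signs inside $T_r$, its leaves carry the values $\tau_r\pm b^r_1\pm\dots\pm b^r_{h_r}$, with each pattern of signs occurring once. Therefore

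$$I(q(t),p^0)=\sum_ip_i^0\,\varphi(y_i(t))=\sum_{r=0}^{R-1}2^{-r-1}\psi_{b^r}(\tau_r)+2^{-R}\Psi_R(\sigma_R).$$

By (4), replacing each $\psi_{b^r}(\tau_r)$ with $\Psi_{r+1}(\tau_r)$ changes this expression by an affine function of $t$. By (3), we have $2^{-r-1}\Psi_{r+1}(\tau_r)=2^{-r}\Psi_r(\sigma_r)-2^{-r-1}\Psi_{r+1}(\sigma_{r+1})$. The new expression therefore telescopes to the constant $\Psi_0(1)$.

Hence $I(q(t),p^0)$ agrees on the vertices with an affine function of $t$. We may write that function as $\sum_i\theta_iq_i(t)$. Put $p_i=p_i^0e^{\theta_i}/Z$, where $Z$ is the normalizing constant. Then $I(q(t),p)=\ln Z$ at every vertex. If $R=0$, the affine function is constant and $p=p^0$ is uniform. ■

It remains to find constraints that admit points near these vertices and exclude the count vectors between them. This takes one spare dimension. Let $\Gamma=\{x\in\mathbb Z^{m+1}:\sum_ix_i=0\}$, a lattice of rank $m$.

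**Lemma 4:** Let $g_1,\dots,g_d\in\Gamma$ be linearly independent, with $d<m$. There are $u_2,\dots,u_{d+1}\in\Gamma$ such that, for all integers $M_1,\dots,M_d$, the vectors $v_i=M_ig_i+u_{i+1}$ form part of a basis of $\Gamma$.

*Proof:* Choose a basis $u_1,\dots,u_m$ of $\Gamma$ such that $u_1,\dots,u_i$ is a basis of $\Gamma\cap\operatorname{span}(g_1,\dots,g_i)$ for each $i\le d$. The list $u_1,v_1,\dots,v_d,u_{d+2},\dots,u_m$ is obtained from it by a triangular integer matrix with ones on the diagonal. ■

**Theorem 2 (Coexistence):** Let $1\le d<m$. There are a fixed prior $p\in S$ and, for all large $n$, attainable sets $\Lambda_n$ of dimension $d$, cut out of $\bar S$ by linear equations, with the following property. Every subsequential limit of the law of $V^n$ given $V^n\in\Lambda_n$ has exactly $2^d$ phases, all in $S$.

If $d+1$ is a power of two, $p$ may be taken uniform. If $d=m-1$, then $\Lambda_n=\{q\in\bar S:f^n\cdot q=\alpha_n\}$ for an integer vector $f^n$ with $\|f^n\|=O(n^{d})$.

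*Proof:* Take the prior and parallelepiped of Lemma 3. Multiply all their coordinates by $(d+1)/(m+1)$, and append $m-d$ coordinates equal to $1/(m+1)$. This multiplies all relative entropies by the same constant. We obtain $p\in S$ and points

$$\omega^k=\omega^0+\sum_{i=1}^dk_i\rho_ig_i\in S,\qquad k\in\{0,1\}^d,$$

where $\rho_i>0$ and the $g_i\in\Gamma$ are linearly independent. The relative entropy $I(\omega^k,p)$ has a common value $I_0$ at these points. Define $\omega^k$ by the same formula for all $k\in\mathbb R^d$.

Suppose that $k\in\mathbb Z^d\setminus\{0,1\}^d$ and $\omega^k\in\bar S$. Let $k'$ be the point of $\{0,1\}^d$ nearest to $k$. For small $\eta>0$, the point $k''=k'-\eta(k-k')$ lies in $[0,1]^d$, so $I(\omega^{k''},p)\le I_0$. Since $\omega^{k'}$ lies strictly between $\omega^k$ and $\omega^{k''}$, strict convexity gives

$$I(\omega^k,p)>I_0. \tag{5}$$

Choose a count vector $x^0=n\omega^0+O(1)$, and apply Lemma 4 with $M_i=\lfloor n\rho_i\rfloor$. Put

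$$\Lambda_n=\bar S\cap n^{-1}\big(x^0+\operatorname{span}(v_1,\dots,v_d)\big).$$

By Lemma 4, the count vectors in $n\Lambda_n$ are exactly the nonnegative vectors among $x^k=x^0+\sum_ik_iv_i$, for $k\in\mathbb Z^d$. The vectors $v_i/n$ converge to the linearly independent vectors $\rho_ig_i$. So for large $n$ the $k$ that occur lie in a fixed finite set, on which $x^k/n=\omega^k+O(1/n)$. For large $n$, every $k\in\{0,1\}^d$ occurs, and no $k$ with $\omega^k\notin\bar S$ occurs.

For $k\in\{0,1\}^d$, the function $I(\cdot,p)$ is smooth near $\omega^k$, so $nI(x^k/n,p)=nI_0+O(1)$. By Stirling's formula, $P(N=x^k)$ lies between two positive constant multiples of $n^{-m/2}e^{-nI_0}$. By (1) and (5), the remaining values of $k$ have exponentially smaller probability. The phases are therefore exactly the $2^d$ vertices.

If $d=m-1$, define $f^n$ by $f^n\cdot x=\det(x',v_1',\dots,v_d')$, where a prime deletes coordinate $0$. Put $\alpha_n=f^n\cdot x^0/n$. The nonzero entries of $f^n$ are, up to sign, $d\times d$ minors of an integer matrix with entries $O(n)$. ■

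In these examples the minimum relative entropy distribution of $\Lambda_n$ is unique. It stays away from every phase, because the center of the parallelepiped has relative entropy less than $I_0$.

## 4. A Correspondence Property for the Phases

The phases do minimize relative entropy in the limit, provided the minimum is taken over attainable frequencies. Let $I_n$ be the least value of $I(x/n,p^n)$ over count vectors $x\in n\Lambda_n$. Call such a vector *good* if $I(x/n,p^n)\le I_n+n^{-1/2}$. All limits below are taken along the subsequence that defines the phases.

**Lemma 5:** For every phase $\omega$ there are good vectors $x_n$ with $x_n/n\to\omega$.

*Proof:* By (1), the conditional probability that $N$ is not good is at most $(n+1)^{2m+2}e^{-\sqrt n}$, which tends to zero. The conditional probability of any neighborhood of $\omega$ has a positive lower limit. Each neighborhood therefore contains $x/n$ for some good $x$ once $n$ is large. ■

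This lets us determine how large a statistic must be to produce a given number of non-degenerate phases.

**Theorem 3 (Sample Means):** Let $0\le j<m$, and let $\Lambda_n=\{q\in\bar S:f^n\cdot q=\alpha_n\}$ be attainable. Suppose that $f^n$ is an integer vector whose entries are not all equal, and that $\|f^n\|=o(n^{j+1})$. Then, whatever the priors, at most $2^j$ phases lie in $S$.

For $1\le j<m$ there are a fixed prior and such sets with $\|f^n\|=O(n^j)$ for which exactly $2^j$ phases lie in $S$.

*Proof:* For $j=m-1$ the upper bound follows from the Corollary, so suppose that $j<m-1$. Let $\Gamma_n=\{x\in\Gamma:f^n\cdot x=0\}$. Deleting coordinate $0$ identifies $\Gamma_n$ with the lattice of integer vectors orthogonal to $(f^n_i-f^n_0)_{i=1}^m$. It therefore has rank $m-1$ and determinant $O(\|f^n\|)$.

Let $1\le\lambda_1\le\dots\le\lambda_{m-1}$ be the successive minima of $\Gamma_n$. By Minkowski's second theorem (Cassels [1959], Chapter VIII), their product is at most a constant depending on $m$ times the determinant. Hence $\lambda_{m-1-j}^{\,j+1}=o(n^{j+1})$. So $\Gamma_n$ contains $m-1-j$ linearly independent vectors of length $o(n)$. Let $W_n$ be their span. Every point of $W_n$ is within $o(n)$ of $\Gamma_n\cap W_n$, and the group $\Gamma_n/(\Gamma_n\cap W_n)$ is free of rank $j$.

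Suppose that $2^j+1$ phases lie in $S$, and represent them by good vectors as in Lemma 5. The differences of these vectors lie in $\Gamma_n$. By the pigeonhole principle, two of them satisfy $x-y=2g+w$ with $g\in\Gamma_n$ and $w\in W_n$. Choose $w'\in\Gamma_n\cap W_n$ within $o(n)$ of $w/2$, and put

$$z=y+g+w',\qquad z'=x+y-z.$$

Both vectors lie in $y+\Gamma_n$ and within $o(n)$ of $(x+y)/2$. Since the phases are in $S$, both are count vectors in $n\Lambda_n$ for large $n$. Consequently

$$I(x/n,p^n)+I(y/n,p^n)-I(z/n,p^n)-I(z'/n,p^n)\le2n^{-1/2}.$$

The left side does not depend on $p^n$, because $x+y=z+z'$. By (2) and the uniform continuity of entropy, it is at least $\|x-y\|^2/(4n^2)-o(1)$. This is bounded away from zero, a contradiction.

For the second assertion, apply Theorem 2 with $d=j$ and $j+2$ outcomes. Split the last outcome into $m-j$ equally likely outcomes with the same value of $f^n$. Given the merged counts, the split counts are uniform multinomial. By the ordinary weak law, each of the $2^j$ phases becomes one phase in $S$. ■

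Our last result shows that the spare dimension in Theorem 2 is necessary.

**Theorem 4:** For any priors and any attainable convex sets $\Lambda_n\subseteq\bar S$, there are at most $2^m-1$ phases.

*Proof:* By the Corollary, we need only exclude the case of exactly $2^m$ phases. If $x\equiv y$ are good, then (2), applied to their midpoint, gives $\|x-y\|^2/(8n^2)\le n^{-1/2}$. There are at most $2^m$ parity classes of count vectors. By Lemma 5, for large $n$ the classes correspond one to one with the phases. Every class contains a good vector, and its good vectors are all within $o(n)$ of $n$ times its phase.

Choose a set $X$ of good vectors, one from each class, so that $\operatorname{conv}X$ contains as few integer points as possible.

Fix two phases and a convex combination of them that is not a phase. Let $w$ be the same combination of the corresponding members of $X$. The polytope

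$$\Big\{x:\lfloor w_i\rfloor\le x_i\le\lceil w_i\rceil\text{ for all }i,\ \sum_ix_i=n\Big\}$$

contains $w$ and has integer vertices. One of its vertices $z$ therefore satisfies $\sum_iz_i\ln p^n_i\ge\sum_iw_i\ln p^n_i$. By the uniform continuity of entropy,

$$I(z/n,p^n)\le I(w/n,p^n)+o(1)\le I_n+o(1).$$

The points of $X\cup\{z\}$ are at mutual distances at least $\delta n$ for a fixed $\delta>0$. Suppose one of them were a convex combination of the others. It would be a count vector in $n\Lambda_n$, since it would belong to $\operatorname{conv}X$. By (2), its relative entropy would be at most $I_n-\delta^2/2+o(1)$, which is impossible. So all these points are vertices of $Q=\operatorname{conv}(X\cup\{z\})$.

The only integer points of $\operatorname{conv}X$ are the members of $X$. Indeed, any other would be good by convexity. Substituting it for the member of its class would remove a vertex, and so reduce the number of integer points.

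The set $Q\setminus\operatorname{conv}X$ contains the integer point $z$. Among its integer points choose one, $y$, nearest to $\operatorname{conv}X$. Some $x\in X$ has $x\equiv y$. The integer point $(x+y)/2$ lies in $Q$ and is nearer to $\operatorname{conv}X$ than $y$ is. It must then lie in $\operatorname{conv}X$, and hence in $X$. But a vertex of $Q$ cannot be the midpoint of two distinct points of $Q$. ■

Van Campenhout and Cover [1981] found that conditioning on the sample mean of a fixed statistic leads to a single limiting distribution. When the statistic may vary with $n$, the Corollary and Theorem 2 show that the largest possible number of limits is exactly $2^{m-1}$ for $m\ge2$. When $m$ is a power of two, this number is attained with the uniform prior, that is, in the maximum entropy setting of Jaynes [1968]. For general $m$ our examples use a specially chosen prior. For convex sets of full dimension we have not determined the largest number of phases. Thickening the sets of Theorem 2 shows that it is at least $2^{m-1}$, and Theorem 4 shows that it is at most $2^m-1$.

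## References

Aggarwal, D., D. Dadush and N. Stephens-Davidowitz, "Solving the closest vector problem in $2^n$ time: the discrete Gaussian strikes again!", *IEEE Symposium on Foundations of Computer Science*, 2015; arXiv:1504.01995.

Aggarwal, D. and N. Stephens-Davidowitz, "Just take the average! An embarrassingly simple $2^n$-time algorithm for SVP (and CVP)", arXiv:1709.01535, 2017.

Balsubramani, A., "An information identity reveals the geometry of deviation events", arXiv:2609.38159, 2026.

Bell, D. E., "A theorem concerning the integer lattice", *Studies in Applied Mathematics*, Vol. 56, pp. 187-188, 1977.

Brown, D. E. and R. L. Smith, "A weak law of large numbers for rare events", Technical Report 86-4, The University of Michigan, 1986.

Cassels, J. W. S., *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

Cattiaux, P. and N. Gozlan, "Deviations bounds and conditional principles for thin sets", *Stochastic Processes and their Applications*, Vol. 117, pp. 221-250, 2007.

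Cover, T. M. and J. A. Thomas, *Elements of Information Theory*, Second edition, Wiley, Hoboken, 2006.

Csiszár, I., "Sanov property, generalized I-projection and a conditional limit theorem", *Annals of Probability*, Vol. 12, pp. 768-793, 1984.

Diaconis, P. and D. Freedman, "Finite exchangeable sequences", *Annals of Probability*, Vol. 8, pp. 745-764, 1980.

Doignon, J.-P., "Convexity in cristallographical lattices", *Journal of Geometry*, Vol. 3, pp. 71-85, 1973.

Grendár, M., "Conditional equi-concentration of types", arXiv:math/0407102, 2004.

Grünwald, P., "Entropy concentration and the empirical coding game", *Statistica Neerlandica*, Vol. 62, pp. 374-392, 2008.

Jaynes, E. T., "Prior probabilities", *IEEE Transactions on Systems Science and Cybernetics*, SSC-4, pp. 227-241, 1968.

Oikonomou, K. N. and P. D. Grünwald, "Explicit bounds for entropy concentration under linear constraints", *IEEE Transactions on Information Theory*, Vol. 62, pp. 1206-1230, 2016.

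Scarf, H. E., "An observation on the structure of production sets with indivisibilities", *Proceedings of the National Academy of Sciences*, Vol. 74, pp. 3637-3641, 1977.

Van Campenhout, J. M. and T. M. Cover, "Maximum entropy and conditional probability", *IEEE Transactions on Information Theory*, IT-27, pp. 483-489, 1981.

Vasicek, O. A., "A conditional law of large numbers", *Annals of Probability*, Vol. 8, pp. 142-147, 1980.
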